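# Optimal Transport Indeterminacies in Generative Models: Characterization and Sharp Limits on Flexibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Xi and Bloem-Reddy (2023) showed that a generative model with a fixed prior is strongly identifiable when all maps $f_b^{-1}\circ f_a$ between its generators are optimal transports for one separating cost. They left open whether a flexible generator class can have this property. We answer the question for continuous costs in every dimension $d\ge2$. A Ramsey argument shows that flexibility forces the cost to be one-dimensional, so no separating cost admits a universal class. For the quadratic cost and a Gaussian prior, we determine the best possible flexibility up to a dimension-free constant. In the worst case, such a class fits at most $\sqrt{2\pi e}\,m^{1/d}$ of the $m$ modes of a Gaussian mixture, while product distributions already fit $\lfloor m^{1/d}\rfloor$. In the plane the optimum is exactly $\sqrt m$ for square $m$. If the cost need only separate points outside a null set, which still gives strong identifiability, the answer depends on its regularity. Universality remains impossible for locally Lipschitz costs, but we construct a universal group of homeomorphisms for a cost that is locally Hölder of every order below one.

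## 1 INTRODUCTION

A generative model is strongly identifiable if the distribution of the data determines the generator, and hence the latent code of each observation. Consider the model

$$Z\sim P,\qquad X=f(Z),\qquad f\in\mathcal F,$$

with a fixed prior $P$ on $\mathbb R^d$. Two generators give the same distribution exactly when their *generator transform* $f_b^{-1}\circ f_a$ preserves $P$. Xi and Bloem-Reddy (2023, Theorem 5.3) turned this into a design principle. Suppose that every generator transform is an optimal transport (OT) map for a cost that vanishes only on the diagonal. A transform that preserves $P$ must then be the identity. They knew of no flexible class meeting this condition, and left its construction open.

The condition leaves a great deal of freedom. The cost can be designed together with the model. The generators can be arbitrary Borel injections, and they need not be OT maps or form a group. Our first contribution is a bound that covers all of these choices.

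**Theorem (Informal Statement of Theorem 4.1).** *If all generator transforms are optimal for a continuous cost, then the fraction of a target distribution that the model is guaranteed to fit is at most the prior mass of a set on which the cost is one-dimensional.*

Here "one-dimensional" means that sorting by a real-valued index solves every assignment problem. This is the classical Monge property (Hoffman, 1963; Burkard et al., 1996), whose relation to cone orders is studied by Luo and Yang (2026). It is well known to produce OT maps that compose. We show that it is necessary for flexibility, and deduce that no continuous separating cost admits a universal class.

Our second contribution is quantitative. For the quadratic cost, no class with OT indeterminacies improves on product distributions by more than an absolute constant factor in its worst-case fit to Gaussian mixtures. In high dimension, such a class already fails on two modes. Our third contribution is a pair of constructions. One gives a universal, strongly identifiable model from a Hölder cost that separates points outside a null set. The other shows that our general bound is attained.

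The failure of OT maps to compose has been studied for specified costs. It motivates path-independent alternatives in causal inference (Dance and Bloem-Reddy, 2024; De Lara and Ganassali, 2025). On closed manifolds, compositions of quadratic OT maps are dense in the identity component of the diffeomorphism group (Abdelgalil and Georgiou, 2026). Families of quadratic OT maps that do compose are called *compatible*, with coordinate-wise and radial maps as standard examples (Boissard et al., 2015; Panaretos and Zemel, 2020; Jiang et al., 2023). Werenski et al. (2024) prove limits on the capacity of related barycentric models.

The closest impossibility result is due to Li and Anantharam (2019, Proposition 7). For the costs $\|x-y\|_p^q$ with $q\ge1$ and $d\ge2$, no joint coupling of all distributions is pairwise optimal, even up to a constant factor. That result constrains the couplings between the target distributions, which correspond to $f_b\circ f_a^{-1}$. Here the constraint is on $f_b^{-1}\circ f_a$, which couples latent distributions that the designer controls, and the cost is arbitrary. We know of no earlier bound on flexibility in this setting.

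**Outline.** After two examples, Section 2 gives the definitions. Section 3 extracts an ordering of the latent space from any flexible class, without reference to a cost. Section 4 applies this to general costs, Section 5 counts modes, and Section 6 gives the constructions. Cited results are stated in Appendix A, and proofs are in Appendix B.

### 1.1 Coordinate-wise and Triangular Generators

Coordinate-wise increasing maps form a group of OT maps for the quadratic cost. With a Gaussian prior they generate only product distributions. A product distribution that uses $k$ values equally in each coordinate spreads its mass over $k^d$ cells. It can therefore give mass $1/m$ to each of $k$ prescribed modes when $k\le m^{1/d}$.

Triangular increasing maps reach every positive density. They too are OT maps, for the cost $(z_1-w_1)^2$, but this cost sees a single real index and does not separate points. Our results show that both examples are representative. For the quadratic cost, $m^{1/d}$ cannot be improved by more than a constant, and any continuous cost that allows universality is governed by a single real index.

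## 2 MODELS WITH OPTIMAL INDETERMINACIES

Throughout, $d\ge2$ and $P$ has a strictly positive density on $\mathbb R^d$. Null sets and densities refer to Lebesgue measure unless another measure is named. We write $\gamma_d$ for the standard Gaussian, $|\mu|$ for the total mass of a measure, and $B_r$ for the closed ball of radius $r$ about the origin.

### 2.1 Measuring Flexibility

We use the injectivity assumption of Xi and Bloem-Reddy (2023).

**Assumption 1.** The class $\mathcal F$ is a nonempty set of injective Borel maps $\mathbb R^d\to\mathbb R^d$ with a common image $\Omega$.

The overlap of two distributions is $|\mu\wedge\nu|=1-\mathrm{TV}(\mu,\nu)$. Put

$$\mathrm{ov}(\mathcal F,\nu)=\sup_{f\in\mathcal F}|f_\#P\wedge\nu|,\qquad \nu_{\mathbf x,\sigma}=\frac1m\sum_{i=1}^m\mathcal N(x_i,\sigma^2I).$$

**Definition 1.** The **coverage** and the **mode count** of $\mathcal F$ are

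$$\mathsf C(\mathcal F)=\inf_{\nu\text{ with a density}}\mathrm{ov}(\mathcal F,\nu),\qquad N_m(\mathcal F)=m\inf_{\mathbf x\in(\mathbb R^d)^m,\ \sigma>0}\mathrm{ov}(\mathcal F,\nu_{\mathbf x,\sigma}).$$

The class is **universal** if $\mathsf C(\mathcal F)=1$. It is **weakly universal** if $\{f_\#P:f\in\mathcal F\}$ is weakly dense among all distributions.

Thus $N_m$ is the fitted mass in units of one mode, and $\mathsf C\le N_m/m$. Weak universality is the relevant notion under additive Gaussian observation noise. By Lévy's continuity theorem, it is necessary for approximating every distribution of the form $\nu*\mathcal N(0,\tau^2I)$ with that noise.

### 2.2 Costs

A **cost** is a continuous function $c:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ with $c(z,z)=0$. It need not be symmetric. We call it

- **separating** if $c(z,w)>0$ for all $z\ne w$;
- **essentially separating** if $c(z,w)>0$ for all $z\neq w$ in some conull Borel set $E$;
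- **twisted** if it is locally Lipschitz and, for all $w\neq w'$, $\nabla_zc(z,w)\ne\nabla_zc(z,w')$ for almost every $z$.

The costs $|z-w|^p$ with $p\ge1$ are separating and twisted. So are the Bregman divergences of strictly convex $C^2$ functions.

The extra cost of exchanging two destinations is

$$D(z,z';w,w')=c(z,w')+c(z',w)-c(z,w)-c(z',w').$$

A map $A$ is $c$-cyclically monotone on a set if $\sum_ic(z_i,Az_i)\le\sum_ic(z_i,Az_{\tau(i)})$ for every finite family $(z_i)$ in the set and every permutation $\tau$.

**Definition 2.** The class $\mathcal F$ is **$c$-optimal** if every generator transform $A=g^{-1}\circ f$, with $f,g\in\mathcal F$, is $c$-cyclically monotone on a conull Borel set. It is **$c$-monotone** if every such $A$ satisfies $D(z,z';Az,Az')\ge0$ for almost every $(z,z')$.

Xi and Bloem-Reddy ask that each transform be optimal between some pair of distributions. The sources must be restricted for their theorem to hold, since every map is optimal from a point mass. If each transform is optimal, with finite cost, from some source with a strictly positive density, then $\mathcal F$ is $c$-optimal by (A2). The source may depend on the transform. For continuous generators, any atomless source with full support suffices.

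Conversely, a $c$-optimal class is strongly identifiable as soon as $c$ is essentially separating. Indeed, if $A_\#P=P$, then (A2) gives $c(z,Az)=0$ almost everywhere. Both $z$ and $Az$ lie in $E$ almost surely, so $Az=z$.

Our bounds assume only $c$-monotonicity, which is the weaker condition. All of our constructions are $c$-optimal.

## 3 LATENT ORDER IN FLEXIBLE MODELS

Let $R\subseteq(\mathbb R^d)^2\times(\mathbb R^d)^2$ be closed. We say that $\mathcal F$ **respects** $R$ if every generator transform satisfies $(z,z';Az,Az')\in R$ for almost every $(z,z')$. The case $R=\{D\ge0\}$ is $c$-monotonicity.

**Definition 3.** An **$R$-chain** of length $m$ is a tuple of measures $(\mu_1,\dots,\mu_m)$ with $\sum_i\mu_i\le P$ and $|\mu_i|\le1/m$, whose supports $K_i$ satisfy

$$K_i\times K_j\times K_k\times K_l\subseteq R\qquad\text{for all } i<j \text{ and } k<l. \tag{1}$$

Let $\kappa_m(R)$ be the supremum of $\sum_i|\mu_i|$ over all such chains.

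The number $\kappa_m(R)$ does not involve generators, but it bounds what any class of them can do.

**Theorem 3.1.** *Let $\mathcal F$ respect $R$, and let $m\ge2$.*

*(a) $N_m(\mathcal F)\le m\,\kappa_m(R)$.*

*(b) For almost every pair of means $\mathbf x=(x_1,x_2)$, $\ \limsup_{\sigma\to0}\mathrm{ov}(\mathcal F,\nu_{\mathbf x,\sigma})\le\kappa_2(R)$.*

*(c) If the generators are continuous and $\mathcal F$ is weakly universal, then $\kappa_m(R)=1$.*

The hypothesis only compares different encodings of the *same* pair of observations, whereas (1) compares different pairs. To bridge the gap, we colour each pair of observations by the set of code pairs that it can receive, recorded at finite resolution. Ramsey's theorem gives $m$ observations whose pairs all have the same colour. Any code for one of these pairs is then approximately a code for every other. A generator that fits a narrow mixture around these observations therefore produces an approximate chain.

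Long chains converge to an ordering. Call a relation $\Gamma\subseteq K\times K$ **total** if it contains $(z,z')$ or $(z',z)$ for all $z,z'\in K$.

**Lemma 3.2.** *There are a closed set $K$ with $P(K)\ge\limsup_m\kappa_m(R)$ and a closed total relation $\Gamma$ on $K$ with $\Gamma\times\Gamma\subseteq R$.*

This has a consequence for every universal model, however it achieves identifiability.

**Corollary 3.3.** *Let $\mathcal F$ be universal, or weakly universal with continuous generators. There is a unit vector $u$ with the following property. For every $\varepsilon>0$, some generator transform sends a non-null subset of $u+B_\varepsilon$ into $-u+B_\varepsilon$, and a non-null subset of $-u+B_\varepsilon$ into $u+B_\varepsilon$.*

Every universal class thus has transforms that come arbitrarily close to swapping two distant latent points. The last step of the proof uses connectedness of the sphere. It is the familiar obstruction to continuous canonicalization (see Dym et al., 2024).

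## 4 CHARACTERIZING THE COSTS

**Definition 4.** A closed set $K$ is a **Monge set** for $c$ if there is a continuous function $h:\mathbb R^d\to\mathbb R$, called an **index**, such that

$$D(z,z';w,w')\ge0\quad\text{whenever } z,z',w,w'\in K,\ \ h(z)\le h(z'),\ \ h(w)\le h(w'). \tag{2}$$

**Theorem 4.1.** *For every cost $c$ there is a Monge set $K$, depending only on $c$ and $P$, such that every $c$-monotone class satisfies*

$$\mathsf C(\mathcal F)\le P(K).$$

*If some $c$-monotone class of continuous generators is weakly universal, then $K=\mathbb R^d$.*

Taking $(w,w')=(z',z)$ in (2) shows that

$$z,z'\in K\ \text{ and }\ h(z)=h(z')\quad\Longrightarrow\quad c(z,z')=0. \tag{3}$$

Separation therefore requires a single real function to distinguish the points of $K$. This conflicts with flexibility, as follows.

**Theorem 4.2.** *Let $c$ be an essentially separating cost.*

*(a) A universal $c$-optimal class exists if and only if $\mathbb R^d$ is a Monge set for $c$.*

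*(b) Suppose that $c$ is separating or locally Lipschitz. There is $\varepsilon=\varepsilon(c,P)>0$ such that $\mathsf C(\mathcal F)\le1-\varepsilon$ for every $c$-monotone class. Moreover, no $c$-monotone class of continuous generators is weakly universal.*

*(c) If $c$ is twisted, then $\mathsf C(\mathcal F)=0$ for every $c$-monotone class.*

Part (b) rules out a universal solution to the problem of Xi and Bloem-Reddy for every continuous separating cost. Under (c), there are target densities whose total variation distance from the entire model is arbitrarily close to one.

## 5 COUNTING MODES

A class that is not universal might still fit mixtures with a moderate number of modes. The next result determines how far this is possible.

**Theorem 5.1.** *Let $P=\gamma_d$, $c(z,w)=|z-w|^2$ and $m\ge2$. Every $c$-monotone class satisfies*

$$N_m(\mathcal F)\le\min\Big\{\sqrt{2\pi e}\;m^{1/d},\ \ 1+2^{1-d/2}m^2\Big\},$$

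*and $N_m(\mathcal F)\le\sqrt m$ when $d=2$. The group of coordinate-wise increasing homeomorphisms is $c$-optimal and has $N_m\ge\lfloor m^{1/d}\rfloor$.*

The best guaranteed overlap with an $m$-component mixture is therefore of order $m^{-(d-1)/d}$, with absolute constants. For $d=2$ and square $m$, the smallest possible worst-case total variation error is exactly $1-m^{-1/2}$, and product distributions attain it.

In high dimension, the failure occurs with two modes and for typical locations.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\mathcal F$ be $c$-monotone. For almost every $\mathbf x=(x_1,x_2)$,*

$$\liminf_{\sigma\to0}\ \inf_{f\in\mathcal F}\mathrm{TV}(f_\#P,\nu_{\mathbf x,\sigma})\ \ge\ \tfrac12-2^{2-d/2}.$$

A single Gaussian placed on one of the modes already has error at most $1/2$.

The exponent $1/d$ is not specific to the quadratic cost.

**Proposition 5.3.** *Let $P=\gamma_d$ and $c(z,w)=\varphi(\|z-w\|)$, where $\|\cdot\|$ is any norm and $\varphi$ is continuous and strictly increasing with $\varphi(0)=0$. Every $c$-monotone class has $N_m(\mathcal F)\le Cm^{1/d}$, where $C$ depends only on $d$ and the norm.*

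Coordinate-wise maps attain this rate for every cost $\|z-w\|_p^p$ with $1\le p<\infty$.

## 6 FLEXIBILITY VIA ROUGH COSTS

Theorem 4.2 leaves one possibility: a cost that is essentially separating, but neither separating nor locally Lipschitz. Such a cost still yields strong identifiability, and it can allow universality.

**Theorem 6.1.** *There are a function $h:\mathbb R^d\to\mathbb R$ and a group $\mathcal F$ of homeomorphisms of $\mathbb R^d$ with the following properties.*

*(a) The cost $c(z,w)=(h(z)-h(w))^2$ is essentially separating, and is locally $\alpha$-Hölder for every $\alpha<1$.*

*(b) The class $\mathcal F$ is $c$-optimal. It is universal and strongly identifiable under every prior with a strictly positive density.*

The index has the form $h(z)=\sum_j\xi_j\psi(z_j)$, modelled on the inner functions of Kolmogorov (1957). It is injective outside a null set, by a generic projection argument in the spirit of Mañé (1981). The generators are triangular in a rough coordinate system whose first coordinate is $h$.

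For costs that separate all points, the gap $\varepsilon$ in Theorem 4.2(b) must depend on the cost. In fact, the bound of Theorem 4.1 is attained at every intermediate level.

**Proposition 6.2.** *For every $\kappa\in(0,1)$ there is a separating cost for which the largest prior mass of a Monge set and the largest coverage of a $c$-optimal class both equal $\kappa$.*

## 7 CONCLUSION

A universal class with OT indeterminacies forces the cost to be governed by one real index. For separating costs this is impossible, and for the quadratic cost the best worst-case performance on mixtures is that of product distributions, up to a constant. Universality becomes possible when a rough index encodes almost all of $\mathbb R^d$ in a line. These limits concern the OT design principle rather than strong identifiability itself, which triangular maps achieve without loss of flexibility.

### 7.1 Limitations

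The hard targets are narrow mixtures that depend on the class, and we give no bound on how narrow they must be. The rates are in total variation. For weak convergence, our conclusions are qualitative and require continuous generators. We do not determine the best constant in Theorem 5.1 for $d\ge3$, and we do not treat discontinuous costs. The model of Theorem 6.1 marks the boundary of the theory and is not proposed as a practical architecture.

## References

Abdelgalil, M. and Georgiou, T. T. (2026). The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585.

Boissard, E., Le Gouic, T., and Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. *Bernoulli*, 21.

Burkard, R. E., Klinz, B., and Rudolf, R. (1996). Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70.

Dance, H. and Bloem-Reddy, B. (2024). Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844.

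De Lara, L. and Ganassali, L. (2025). What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.

Dym, N., Lawrence, H., and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Hoffman, A. J. (1963). On simple linear programming problems. *Proceedings of Symposia in Pure Mathematics*, 7.

Jiang, Y., Chewi, S., and Pooladian, A.-A. (2023). Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114.

Li, C. T. and Anantharam, V. (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

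Luo, L. and Yang, J. (2026). From cone geometry to Monge structure: local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695.

Mañé, R. (1981). On the dimension of the compact invariant sets of certain non-linear maps. *Lecture Notes in Mathematics*, 898.

Oxtoby, J. C. and Ulam, S. M. (1941). Measure-preserving homeomorphisms and metrical transitivity. *Annals of Mathematics*, 42.

Panaretos, V. M. and Zemel, Y. (2020). *An Invitation to Statistics in Wasserstein Space*. Springer.

Pratelli, A. (2007). On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Annales de l'Institut Henri Poincaré (B)*, 43.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30.

Stepanov, E. and Teplitskaya, Y. (2017). Self-contracted curves have finite length. arXiv:1707.04922.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

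Werenski, M., Mallery, B., Aeron, S., and Murphy, J. M. (2024). Linearized Wasserstein barycenters: synthesis, analysis, representational capacity, and applications. arXiv:2410.23602.

Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*. arXiv:2206.00801.

## A PRELIMINARIES

Write $\omega_d=\mathrm{vol}(B_1)$. We use the following results.

**(A1) Borel isomorphisms** (Kechris, 1995, 15.2 and 17.41). An injective Borel map between standard Borel spaces sends Borel sets to Borel sets. Any two atomless distributions on $\mathbb R^d$ are related by a Borel bijection of $\mathbb R^d$.

**(A2) Optimality.** For a continuous nonnegative cost and an atomless source, the infimum over transport maps equals the minimum over couplings (Pratelli, 2007). If the cost is real-valued and this minimum is finite, a coupling is optimal if and only if it is concentrated on a $c$-cyclically monotone set (Villani, 2009, Theorem 5.10).

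**(A3) Ramsey's theorem** (Ramsey, 1930). For all $m$ and $r$ there is $n$ such that every $r$-colouring of the pairs from $\{1,\dots,n\}$ has $m$ indices whose pairs all share one colour.

**(A4) Coarea** (Federer, 1969, 3.2.11). For locally Lipschitz $h:\mathbb R^d\to\mathbb R$ and Borel $S$, we have $\int_S|\nabla h|=\int\mathcal H^{d-1}(S\cap h^{-1}(t))\,dt$. Since $d\ge2$, if $h$ is injective on $S$ then $\nabla h=0$ almost everywhere on $S$.

**(A5) Brunn–Minkowski and isodiametric inequalities** (Federer, 1969, 3.2.41 and 2.10.33). Nonempty compact sets satisfy $\mathrm{vol}(L+L')^{1/d}\ge\mathrm{vol}(L)^{1/d}+\mathrm{vol}(L')^{1/d}$ and $\mathrm{vol}(L)\le\omega_d(\operatorname{diam}L/2)^d$.

**(A6) Self-contracted sequences** (Stepanov and Teplitskaya, 2017, Theorem 3.1). Suppose that $z_1,\dots,z_n\in\mathbb R^d$ satisfy $\|z_k-z_j\|\le\|z_k-z_i\|$ whenever $i\le j\le k$. Then $\sum_i|z_{i+1}-z_i|\le C_0|z_n-z_1|$, where $C_0$ depends only on $d$ and the norm.

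**(A7) Homeomorphic measures** (Oxtoby and Ulam, 1941). An atomless distribution on $[0,1]^d$ with full support and no mass on the boundary is the image of Lebesgue measure under a homeomorphism fixing the boundary. Identifying $\mathbb R^d$ with the open cube, any two atomless, fully supported distributions on $\mathbb R^d$ are related by a homeomorphism.

We also use the standard sorting argument.

**Lemma A.1.** *Let $\mathbb R^d$ be a Monge set with index $h$. If $h\circ A=q\circ h$ on a set, with $q$ increasing, then $A$ is $c$-cyclically monotone on that set.*

*Proof.* Number the points so that $h(z_1)\le\dots\le h(z_n)$. The images $w_i=Az_i$ are then in the same order. If a permutation has $\tau(i)>\tau(i+1)$, exchanging these two values lowers its cost by $D(z_i,z_{i+1};w_{\tau(i+1)},w_{\tau(i)})\ge0$. Finitely many such exchanges lead to the identity. ∎

## B PROOFS

### B.1 Proof of Theorem 3.1

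We first show that approximate chains suffice.

**Lemma B.1.** *Let $\theta\ge0$. Suppose that, for a sequence $\delta\to0$, there are measures $\mu_1,\dots,\mu_m$ and a Borel set $W\subseteq(\mathbb R^d)^2$ such that*

1. *$\sum_i\mu_i\le P$, $\ |\mu_i|\le1/m$ and $\sum_i|\mu_i|\ge\theta-\delta$;*
2. *$(\mu_i\otimes\mu_j)(W^c)\le3\delta$ for all $i<j$;*
3. *every point of $W\times W$ is within $2\delta$ of $R$.*

*Then $\kappa_m(R)\ge\theta$.*

*Proof.* Measures dominated by $P$ form a tight family. Along a subsequence, each $\mu_i$ converges weakly to some $\bar\mu_i$. The limits satisfy $\sum_i\bar\mu_i\le P$, $|\bar\mu_i|\le1/m$ and $\sum_i|\bar\mu_i|\ge\theta$.

Fix $i<j$, $k<l$ and $\eta>0$. Once $2\delta\le\eta$, the measure $\mu_i\otimes\mu_j\otimes\mu_k\otimes\mu_l$ gives mass at most $6\delta$ to the open set $\{\mathrm{dist}(\cdot,R)>\eta\}$. The product of the limits therefore gives this set mass zero. Its support, which is the product of the four supports, lies in the closed set $R$. ∎

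For each $\delta\in\{1/2,1/3,\dots\}$, fix a finite family $\mathcal B$ of open balls of diameter $\delta$ whose union $U$ has $P(U)>1-\delta$.

**Proof of (a).** Let $\theta=N_m(\mathcal F)/m$. Let $p_f$ be a Borel density of the absolutely continuous part of $f_\#P$, chosen so that $S_f=\{p_f>0\}\subseteq\Omega$. If $\nu$ has density $p$, then $|f_\#P\wedge\nu|=\int\min(p_f,p)$. Since $L^1$ is separable, some countable subclass has the same overlap as $\mathcal F$ with every such $\nu$. We may therefore assume that $\mathcal F$ is countable.

*Step 1: colouring.* Fix $\delta$ and define

$$\chi(x,x')=\big\{(B,B')\in\mathcal B^2:\ x\in f(B)\cap S_f\text{ and }x'\in f(B')\cap S_f\text{ for some }f\in\mathcal F\big\}. \tag{4}$$

This function takes finitely many values, and it is Borel by (A1). Call $(x,x')$ *good* if it is a Lebesgue density point of its colour class and

$$(f^{-1}x,f^{-1}x';\,g^{-1}x,g^{-1}x')\in R\qquad\text{for all }f,g\in\mathcal F\text{ with }x,x'\in S_f. \tag{5}$$

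For fixed $f$ and $g$, the set where (5) fails is $(f_\#P)^{\otimes2}$-null, because $\mathcal F$ respects $R$. It lies in $S_f\times S_f$, so it is also Lebesgue-null. By countability and the Lebesgue density theorem, almost every pair is good.

*Step 2: a monochromatic set.* For every $n$, almost every $n$-tuple has $(x_i,x_j)$ good for all $i<j$. By (A3), there are $x_1,\dots,x_m$ whose pairs $(x_i,x_j)$, $i<j$, are good and have a common colour $\chi_0$. Put

$$W=\bigcup_{(B,B')\in\chi_0}B\times B'.$$

Let $(B,B')$ and $(\tilde B,\tilde B')$ belong to $\chi_0=\chi(x_1,x_2)$, with witnesses $f$ and $g$ in (4). By (5) at $(x_1,x_2)$, the set $B\times B'\times\tilde B\times\tilde B'$ meets $R$. Its diameter is at most $2\delta$. This proves condition 3 of Lemma B.1.

*Step 3: fitting a mixture.* Let $\nu_i=\mathcal N(x_i,\sigma^2I)$, with density $p_i$, and let $p=\frac1m\sum_ip_i$. Each $(x_i,x_j)$ with $i<j$ is a density point of $\{\chi=\chi_0\}$. Hence, for all small $\sigma$,

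$$(\nu_i\otimes\nu_j)\{\chi\ne\chi_0\}\le\delta\qquad(i<j). \tag{6}$$

Fix such a $\sigma$ and choose $f$ with $\int\min(p_f,p)\ge\theta-\delta$. Let $\beta_i$ be the measure with density $\min(p_f,p)\,p_i/(mp)$. Each $\beta_i$ is carried by $S_f$, and

$$\beta_i\le\nu_i/m,\qquad\sum_i\beta_i\le f_\#P,\qquad\sum_i|\beta_i|\ge\theta-\delta.$$

The measures $\mu_i=(f^{-1})_\#\beta_i$ thus satisfy condition 1.

Suppose that $x,x'\in S_f$, that $\chi(x,x')=\chi_0$, and that $f^{-1}x,f^{-1}x'\in U$. Then $(f^{-1}x,f^{-1}x')\in W$ by (4). Consequently, for $i<j$,

$$(\mu_i\otimes\mu_j)(W^c)\le(\beta_i\otimes\beta_j)\{\chi\ne\chi_0\}+(P\otimes P)\big((U\times U)^c\big)\le3\delta. \tag{7}$$

This is condition 2, and Lemma B.1 gives $\theta\le\kappa_m(R)$.

**Proof of (b).** Almost every pair $\mathbf x$ is good for all of the countably many values of $\delta$. Fix such a pair and let $\theta=\limsup_{\sigma\to0}\mathrm{ov}(\mathcal F,\nu_{\mathbf x,\sigma})$. A single pair is monochromatic, so Step 2 applies to $\mathbf x$ itself. In Step 3, choose $\sigma$ satisfying both (6) and $\mathrm{ov}(\mathcal F,\nu_{\mathbf x,\sigma})>\theta-\delta$. The rest is unchanged.

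**Proof of (c).** By invariance of domain, $\Omega$ is open and each generator is a homeomorphism onto $\Omega$. Use the whole class $\mathcal F$, and set $S_f=\Omega$ in (4). The generator transforms are continuous and $R$ is closed, so (5) holds for every pair in $\Omega^2$.

For each $(B,B')$, the set $\{(B,B')\in\chi\}=\bigcup_ff(B)\times f(B')$ is open, so its boundary is closed and nowhere dense. Remove these finitely many boundaries and the diagonal from $\Omega^2$. What remains is an open dense subset of $\Omega^2$ on which $\chi$ is locally constant. For every $n$, the $n$-tuples with all pairs in this subset are dense in $\Omega^n$.

By (A3), there are points $x_1,\dots,x_m$, disjoint open neighbourhoods $O_i\subseteq\Omega$ of them, and a colour $\chi_0$ such that $\chi=\chi_0$ on $O_i\times O_j$ for all $i<j$. Define $W$ as in Step 2, so that condition 3 holds.

Approximating $\frac1m\sum_i\delta_{x_i}$ weakly gives a generator $f$ with $f_\#P(O_i)>(1-\delta)/m$ for all $i$. Let $\beta_i$ be the restriction of $f_\#P$ to $O_i$, scaled down to mass $(1-\delta)/m$. The measures $\mu_i=(f^{-1})_\#\beta_i$ satisfy condition 1 with $\theta=1$, and (7) holds as before. Lemma B.1 gives $\kappa_m(R)=1$. ∎

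### B.2 Proofs of Lemma 3.2 and Corollary 3.3

*Proof of Lemma 3.2.* Let $\kappa=\limsup_m\kappa_m(R)$. If $\kappa=0$, take $K=\Gamma=\emptyset$. Otherwise, choose chains whose lengths $m$ tend to infinity and whose total masses tend to $\kappa$. The measures

$$\pi_m=\sum_{i=1}^m\delta_{i/m}\otimes\mu_i$$

on $[0,1]\times\mathbb R^d$ are tight. Let $\pi$ be a weak subsequential limit. It has mass $\kappa$, and its second marginal is at most $P$. The support $K$ of that marginal therefore has $P(K)\ge\kappa$. The first marginal of $\pi_m$ gives mass at most $\ell+1/m$ to any interval of length $\ell$, so the first marginal of $\pi$ is atomless.

Let $\Gamma\subseteq K\times K$ be the closure of

$$\{(z,z'):\ (t,z),(t',z')\in\operatorname{supp}\pi\text{ for some }t<t'\}.$$

Each point of $\operatorname{supp}\pi$ is a limit of points of $\operatorname{supp}\pi_m$ along the subsequence, and a strict inequality $t<t'$ eventually holds for the approximating points. Thus (1) and the closedness of $R$ give $\Gamma\times\Gamma\subseteq R$.

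Let $O,O'$ be open neighbourhoods of $z,z'\in K$. The set $([0,1]\times O)\times([0,1]\times O')$ has positive $\pi\otimes\pi$ measure, while $\{t=t'\}$ has measure zero. So $O\times O'$ meets $\Gamma$ or its transpose. Their union is closed, and hence contains $(z,z')$. ∎

*Proof of Corollary 3.3.* Let $Z,Z'\sim P$ be independent. Let $R$ be the closure of the union, over all generator transforms $A$, of the supports of the laws of $(Z,Z';AZ,AZ')$. Then $\mathcal F$ respects $R$, and Theorem 3.1 gives $\kappa_m(R)=1$ for all $m\ge2$. The closed set $K$ of Lemma 3.2 has $P(K)=1$, so $K=\mathbb R^d$.

The closed set $\{u:|u|=1,\ (u,-u)\in\Gamma\}$ and its negative cover the unit sphere. The sphere is connected, so they share a point $u$. Then $(u,-u;-u,u)\in R$. Every neighbourhood of this point has positive probability under the law of $(Z,Z';AZ,AZ')$ for some $A$, which is the claim. ∎

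### B.3 Proof of Theorem 4.1

**Lemma B.2.** *Let $\Gamma$ be a total relation on a closed set $K$, with $D\ge0$ on $\Gamma\times\Gamma$. Then $K$ is a Monge set. If $c$ is locally Lipschitz, the index can be chosen locally Lipschitz.*

*Proof.* Assume $K\neq\emptyset$, and let $(w_n,w_n')$ be a dense sequence in $\Gamma$. Put

$$u_n(z)=c(z,w_n)-c(z,w_n'),\qquad v_n(z)=c(w_n,z)-c(w_n',z).$$

Choose $a_n>0$ so that $a_n|u_n+v_n|\le2^{-n}$ on $B_n$. If $c$ is locally Lipschitz, also require $a_n(u_n+v_n)$ to be $2^{-n}$-Lipschitz on $B_n$. Then $h=\sum_na_n(u_n+v_n)$ has the stated regularity, and

$$h(z')-h(z)=\sum_na_n\big[D(z,z';w_n,w_n')+D(w_n,w_n';z,z')\big]. \tag{8}$$

If $(z,z')\in\Gamma$, every value of $D$ in (8) is nonnegative. Since $\Gamma$ is total, there are two consequences for $z,z'\in K$.

- If $h(z)<h(z')$, then $(z',z)\notin\Gamma$, so $(z,z')\in\Gamma$.
- If $h(z)=h(z')$, every value of $D$ in (8) vanishes. By continuity, and antisymmetry of $D$ within each pair, $D(z,z';\cdot,\cdot)$ and $D(\cdot,\cdot;z,z')$ vanish on $K\times K$.

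If both inequalities on $h$ in (2) are strict, both pairs lie in $\Gamma$ and $D\ge0$. Otherwise $D=0$. ∎

To prove the theorem, apply Lemma 3.2 with $R=\{D\ge0\}$. The resulting set $K$ depends only on $c$ and $P$, and it is a Monge set by Lemma B.2. Theorem 3.1(a) gives

$$\mathsf C(\mathcal F)\le\limsup_m\frac{N_m(\mathcal F)}m\le\limsup_m\kappa_m(R)\le P(K).$$

In the weakly universal case, Theorem 3.1(c) gives $P(K)=1$, and so $K=\mathbb R^d$. ∎

### B.4 Proof of Theorem 4.2

By (3), any index of a Monge set $K$ is injective on $K\cap E$. If $c$ is locally Lipschitz, every Monge set has a locally Lipschitz index: apply Lemma B.2 to the relation $h(z)\le h(z')$.

**Proof of (a).** If a universal $c$-optimal class exists, Theorem 4.1 gives a Monge set with $P(K)=1$. It is closed, so $K=\mathbb R^d$.

Conversely, let $h$ be an index for $\mathbb R^d$, and let $J$ be the interior of the interval $h(\mathbb R^d)$. Let $\nu$ have a strictly positive density. The measures $h_\#P$ and $h_\#\nu$ are equivalent, atomless and carried by $J$, and they charge every open subinterval of $J$. Hence an increasing homeomorphism $q_\nu$ of $J$ sends the first to the second. Both $q_\nu$ and its inverse preserve $h_\#P$-null sets. The set

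$$S=\bigcap_{n\in\mathbb Z}q_\nu^{\,n}\big(h(E)\cap J\big)$$

is Borel by (A1). It is invariant under $q_\nu$ and has full $h_\#P$-measure.

Define $f_\nu=(h|_E)^{-1}\circ q_\nu\circ h$ on $E\cap h^{-1}(S)$, and let $f_\nu$ be the identity elsewhere. This is a Borel bijection of $\mathbb R^d$. The measures $(f_\nu)_\#P$ and $\nu$ are carried by $E$ and have the same image under $h$, so they are equal. In particular, $f_\nu$ and its inverse preserve null sets.

Strictly positive densities are dense among all densities in total variation, so $\{f_\nu\}$ is universal. Each transform $A=f_{\nu'}^{-1}\circ f_\nu$ satisfies $h\circ A=q_{\nu'}^{-1}\circ q_\nu\circ h$ almost everywhere. The class is $c$-optimal by Lemma A.1.

**Proof of (b).** A proper closed subset of $\mathbb R^d$ has prior mass below one. By Theorem 4.1, it suffices to show that $\mathbb R^d$ is not a Monge set. Suppose it is.

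If $c$ is separating, its index $h$ is injective. But $h(u)-h(-u)$ is continuous and odd on the connected unit sphere, so it vanishes somewhere, a contradiction.

If $c$ is locally Lipschitz, take $h$ locally Lipschitz. It is injective on $E$, so $\nabla h=0$ almost everywhere by (A4). Then $h$ is constant, again a contradiction.

**Proof of (c).** We show that every Monge set $K$ is null. Suppose not, and take a locally Lipschitz index $h$. Choose $w,w'\in K\cap E$ with $h(w)<h(w')$, and put $\ell(z)=c(z,w)-c(z,w')$. For $z,z'\in K$ with $h(z)\le h(z')$,

$$\ell(z')-\ell(z)=D(z,z';w,w')\ge0.$$

Both $h$ and $h+\ell$ are therefore injective on $K\cap E$. By (A4), both gradients vanish almost everywhere on $K$. Hence $\nabla\ell=0$ on a non-null set, which contradicts the twist condition. ∎

### B.5 Proofs of Theorem 5.1, Corollary 5.2 and Proposition 5.3

For the quadratic cost, $D(z,z';w,w')=2\langle z'-z,\,w'-w\rangle$. Let $(\mu_i)$ be a chain for $R=\{D\ge0\}$, with supports $K_i$ and total mass $\theta$. By Theorem 3.1(a), it suffices to bound $m\theta$.

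Let $V$ be the closed cone generated by the differences $z'-z$ with $z\in K_i$, $z'\in K_j$ and $i<j$. By (1),

$$\langle v,v'\rangle\ge0\qquad\text{for all }v,v'\in V. \tag{9}$$

Also $|\mu_i|\le\min\{1/m,\gamma_d(K_i)\}\le m^{1/d-1}\gamma_d(K_i)^{1/d}$, so

$$m\theta\le m^{1/d}\sum_i\gamma_d(K_i)^{1/d}. \tag{10}$$

*Step 1: volumes in a ball.* We claim that

$$\sum_i\mathrm{vol}(K_i\cap B_r)^{1/d}\le2r\,\omega_d^{1/d}. \tag{11}$$

Let $L_1,\dots,L_n$ be the nonempty sets among the $K_i\cap B_r$, in their original order. There is nothing to prove if $n=0$. Take any $z_i\in L_i$. Let $y$ and $y'$ be the sums of $z_{i+1}-z_i$ over odd and even $i<n$, respectively. By (9), $\langle y,y'\rangle\ge0$, and so

$$|y'-y|\le|y'+y|=|z_n-z_1|\le2r.$$

The alternating sum $s=\sum_i(-1)^{i-1}z_i$ satisfies

$$2s=(y'-y)+z_1+(-1)^{n-1}z_n.$$

Hence $|s|\le2r$. The Minkowski sum $L_1-L_2+L_3-\cdots$ thus lies in $B_{2r}$, and the Brunn–Minkowski inequality gives (11).

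*Step 2: Gaussian measure.* The density of $\gamma_d$ is $G(|z|)^d$, where $G(r)=(2\pi)^{-1/2}e^{-r^2/(2d)}$. We have $G(|z|)=\int_0^\infty\mathbf 1_{B_r}(z)\,|G'(r)|\,dr$. Minkowski's integral inequality in $L^d$ gives

$$\gamma_d(K_i)^{1/d}\le\int_0^\infty\mathrm{vol}(K_i\cap B_r)^{1/d}\,|G'(r)|\,dr.$$

Summing over $i$, using (11) and integrating by parts,

$$\sum_i\gamma_d(K_i)^{1/d}\le2\omega_d^{1/d}\int_0^\infty G(r)\,dr=\sqrt d\,\omega_d^{1/d}\le\sqrt{2\pi e}.$$

The last inequality follows from $1\ge\gamma_d(B_{\sqrt d})\ge\omega_d\,d^{d/2}(2\pi e)^{-d/2}$. Together with (10), this proves the first bound.

*Step 3: high dimension.* By (9), $V\cap B_1$ has diameter at most $\sqrt2$. By (A5), its volume is at most $2^{-d/2}\omega_d$. For independent $Z,Z'\sim\gamma_d$, rotation invariance then gives $\Pr(Z'-Z\in V)\le2^{-d/2}$.

The measure $\sum_{i<j}\mu_i\otimes\mu_j$ is dominated by $\gamma_d\otimes\gamma_d$ and carried by $\{z'-z\in V\}$. Therefore

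$$\theta^2=\sum_i|\mu_i|^2+2\sum_{i<j}|\mu_i||\mu_j|\le\frac\theta m+2^{1-d/2}.$$

So $m\theta(m\theta-1)\le2^{1-d/2}m^2$, which implies $m\theta\le1+2^{1-d/2}m^2$. This proves the second bound. It also gives $\kappa_2(R)\le\frac12+2^{2-d/2}$, and Corollary 5.2 follows from Theorem 3.1(b).

*Step 4: the plane.* When $d=2$, (9) places $V$ in a sector of angle $\pi/2$. After a rotation, which preserves $\gamma_2$, this sector is the nonnegative quadrant. The projections of the sets $K_i$ on either axis then lie in intervals with disjoint interiors. Let $a_i$ and $b_i$ be the $\gamma_1$-measures of these intervals on the two axes. Then $\sum_ia_i\le1$, $\sum_ib_i\le1$ and $\gamma_2(K_i)\le a_ib_i$. The Cauchy–Schwarz inequality and (10) give $m\theta\le\sqrt m$.

*Step 5: coordinate-wise maps.* Sorting in each coordinate shows that this group is $c$-optimal for every cost $\|z-w\|_p^p$ with $1\le p<\infty$. Given $\nu_{\mathbf x,\sigma}$ with components $\nu_i$, let $k=\lfloor m^{1/d}\rfloor$. Let $\rho$ be the product of the one-dimensional marginals of $\frac1k\sum_{i\le k}\nu_i$. It is the image of $\gamma_d$ under a coordinate-wise increasing homeomorphism. Each $\nu_i$ is a product measure, so expanding $\rho$ gives

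$$\rho\ \ge\ k^{-d}\sum_{i\le k}\nu_i\ \ge\ \frac1m\sum_{i\le k}\nu_i.$$

Hence $|\rho\wedge\nu_{\mathbf x,\sigma}|\ge k/m$. This completes the proof of Theorem 5.1. ∎

*Proof of Proposition 5.3.* Define $L_1,\dots,L_n$ as in Step 1, now for a chain for the cost $\varphi(\|z-w\|)$. Choose any $z_1\in L_1$. Inductively, let $z_{i+1}$ be a point of $L_{i+1}$ farthest from $z_i$ in Euclidean distance. Then $\mathrm{vol}(L_{i+1})^{1/d}\le\omega_d^{1/d}|z_{i+1}-z_i|$.

The function $D$ is additive in each pair; for example, $D(z,z'';\cdot,\cdot)=D(z,z';\cdot,\cdot)+D(z',z'';\cdot,\cdot)$. For $i<j<k$, splitting both pairs at $z_j$ writes $D(z_i,z_k;z_i,z_k)$ as four terms, each nonnegative by (1). Thus

$$2\varphi(\|z_k-z_i\|)=D(z_i,z_k;z_i,z_k)\ge D(z_j,z_k;z_j,z_k)=2\varphi(\|z_k-z_j\|).$$

Since $\varphi$ is strictly increasing, (A6) gives $\sum_i|z_{i+1}-z_i|\le2C_0r$. As $L_1\subseteq B_r$, inequality (11) holds with $1+2C_0$ in place of $2$. Step 2 and (10) finish the proof. ∎

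### B.6 Proof of Theorem 6.1

**Lemma B.3.** *There are an increasing homeomorphism $\psi$ of $\mathbb R$, locally $\alpha$-Hölder for every $\alpha<1$, and a nonzero $\xi\in\mathbb R^d$, such that $h(z)=\sum_j\xi_j\psi(z_j)$ is injective on a conull Borel set $E$.*

*Proof.* Let $b_n=2^{n^2}$, $M_0=1$ and $M_n=b_1\cdots b_n$. The level-$n$ intervals are $[k/M_n,(k+1)/M_n)$ for $k\in\mathbb Z$. Each level-$(n-1)$ interval has $b_n$ children. Call the first $2^{-n}b_n$ of them *heavy*, and the others *light*.

Set $\psi(k)=k$ on the integers, and subdivide increments recursively. Each light child at level $n$ receives the fraction $M_n^{-n-1}$ of its parent's increment. These fractions total at most $1/2$, and the heavy children share the remainder equally.

Every child receives a positive fraction that is at most $2^n/b_n$. The level-$n$ increments are therefore at most $2^{n(n+1)/2}/M_n$, which tends to zero. So $\psi$ extends to an increasing homeomorphism of $\mathbb R$.

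An interval of length $\ell\in[1/M_n,1/M_{n-1}]$ meets at most $\ell M_n+2\le3\ell M_n$ level-$n$ intervals. The increment of $\psi$ over it is at most

$$3\cdot2^{n(n+1)/2}\,\ell\ \le\ 3\cdot2^{n(n+1)/2}M_{n-1}^{\alpha-1}\,\ell^\alpha.$$

Since $\log_2M_{n-1}\sim n^3/3$, the coefficient of $\ell^\alpha$ is bounded in $n$ for each $\alpha<1$.

Heavy level-$n$ intervals occupy the fraction $2^{-n}$ of each unit interval. By the Borel–Cantelli lemma, the set $E_0$ of points that lie in light intervals at all large levels is conull. Put $E=E_0^d$ and $\Phi(z)=(\psi(z_1),\dots,\psi(z_d))$.

Fix integers $k,n\ge1$, and consider boxes in $[-k,k]^d$ whose sides are light level-$n$ intervals. There are at most $(2kM_n)^{2d}$ ordered pairs of such boxes. As $(z,z')$ ranges over one pair, the vectors $\Phi(z)-\Phi(z')$ form a set of diameter at most $\eta_n=2\sqrt d\,M_n^{-n-1}$. Whenever this set contains a vector of norm at least $1/k$, select one such vector $v$.

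Let $H_{k,n}$ be the set of $\xi\in B_1$ with $|\langle\xi,v\rangle|\le\eta_n$ for some selected $v$. It is a union of slabs, and

$$\mathrm{vol}(H_{k,n})\le(2kM_n)^{2d}\cdot2k\eta_n\,\omega_{d-1}.$$

This is summable in $n$. We can therefore choose a nonzero $\xi\in B_1$ that, for every $k$, lies in only finitely many $H_{k,n}$.

Suppose that distinct $z,z'\in E$ have $h(z)=h(z')$. Take $k$ with $z,z'\in(-k,k)^d$ and $|\Phi(z)-\Phi(z')|\ge1/k$. Then $\xi\in H_{k,n}$ for all large $n$, a contradiction. ∎

The lemma gives part (a) of the theorem. For (b), let $\Lambda$ be an invertible matrix with first row $\xi$. Then $\Theta=\Lambda\circ\Phi$ is a homeomorphism of $\mathbb R^d$ with first coordinate $h$. For an increasing homeomorphism $q$ of $\mathbb R$ and a function $s:\mathbb R\to\mathbb R^{d-1}$, put

$$T_{q,s}(t,y)=(q(t),\,y+s(t)).$$

Let $\mathcal F$ consist of the maps $\Theta^{-1}\circ T_{q,s}\circ\Theta$ with $s$ continuous. This is a group of homeomorphisms, and each member $A$ satisfies $h\circ A=q\circ h$. Since $D=2(h(z')-h(z))(h(w')-h(w))$, the space $\mathbb R^d$ is a Monge set with index $h$. By Lemma A.1, $\mathcal F$ is $c$-optimal. It is strongly identifiable by Section 2.2.

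It remains to prove universality. Let $\nu$ have a strictly positive density. Both $\Theta_\#P$ and $\Theta_\#\nu$ are carried by $\Theta(E)$. By (A1) and the injectivity of $h$ on $E$, this set lies in the graph of a Borel function $\zeta:\mathbb R\to\mathbb R^{d-1}$.

The measures $h_\#P$ and $h_\#\nu$ are atomless and have full support in $\mathbb R$. Let $q$ be the increasing homeomorphism that sends the first to the second. With $s_0=\zeta\circ q-\zeta$, the map $T_{q,s_0}$ sends $(t,\zeta(t))$ to $(q(t),\zeta(q(t)))$. It therefore sends $\Theta_\#P$ to $\Theta_\#\nu$.

By Lusin's theorem, for every $\varepsilon>0$ there is a continuous $s$ that equals $s_0$ outside a set of $h_\#P$-measure at most $\varepsilon$. The corresponding $f\in\mathcal F$ has $\mathrm{TV}(f_\#P,\nu)\le\varepsilon$. Strictly positive densities are dense among all densities, so $\mathcal F$ is universal. ∎

### B.7 Proof of Proposition 6.2

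Let $\rho=\gamma_1\otimes\delta_0$ be the standard Gaussian on the first coordinate axis. By (A7), there is a homeomorphism $\Theta$ with

$$\Theta_\#P=\kappa\rho+(1-\kappa)\gamma_d.$$

The cost $c(z,w)=|\Theta(z)-\Theta(w)|^2$ is continuous and separating.

If $K$ is a Monge set for $c$, then $\Theta(K)$ is a Monge set for the quadratic cost. It is Lebesgue-null by the proof of Theorem 4.2(c), so $P(K)\le\kappa$. The preimage of the first axis is a Monge set of mass $\kappa$. By Theorem 4.1, every $c$-optimal class has coverage at most $\kappa$.

By (A1), choose a Borel bijection $\Psi$ of $\mathbb R^d$ with $\Psi_\#\rho=\gamma_d$. Let

$$\mathcal F=\{\Psi\circ T_{q,0}\circ\Theta:\ q\text{ an increasing homeomorphism of }\mathbb R\}.$$

Its generator transforms have the form $\Theta^{-1}\circ T_{q,0}\circ\Theta$. They are $c$-cyclically monotone, because $T_{q,0}$ is coordinate-wise increasing.

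If $\nu$ has a strictly positive density, then $(\Psi^{-1})_\#\nu$ is equivalent to $\rho$. It therefore equals $(T_{q,0})_\#\rho$ for some $q$, and the corresponding generator satisfies $f_\#P\ge\kappa\nu$. Thus $\mathrm{ov}(\mathcal F,\nu)\ge\kappa$ for all such $\nu$, and by density $\mathsf C(\mathcal F)\ge\kappa$. ∎
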